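# A short proof of the consistency of the autoregression bootstrap for kernel smoothers

Claude

*Autonomous unpublished manuscript*

Franke, Kreiss and Mammen (2002) showed that the autoregression bootstrap consistently estimates the pointwise laws of kernel estimates of the conditional mean and variance in a first-order nonlinear autoregression. We give a short proof of their theorem under somewhat weaker conditions. As in their work, the model is smooth and contractive, the bandwidths are of order $T^{-1/5}$, and the pilot estimates, including an estimate of the innovation density, are uniformly consistent together with some of their derivatives. The bootstrap series is neither coupled to a copy of the original series nor shown to be mixing, and no exponential inequality is used.

*Keywords:* autoregression bootstrap; bracketing; conditional variance; kernel estimates; martingales; nonparametric time series

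## 1. Introduction

A natural way to resample a nonlinear time series is to fit its dynamics and simulate from the fit. We study this method for observations $X_0,\dots,X_T$ from the model

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t, \tag{1}$$

where the innovations are independent and identically distributed (i.i.d.) with mean 0 and variance 1. For a kernel $K$, put $w_{t,h}(x)=K((x-X_t)/h)/\sum_sK((x-X_s)/h)$. Unless indicated otherwise, sums over time run from 1 to $T-1$, and a ratio with denominator 0 is set to 0. The Nadaraya–Watson estimates of $m$ and $\sigma^2$ are

$$\hat m_h(x)=\sum_t w_{t,h}(x)X_{t+1}, \tag{2}$$

$$\hat\sigma^2_{1,h'}(x)=\sum_t w_{t,h'}(x)\{X_{t+1}-\hat m_{h'}(x)\}^2, \tag{3}$$

$$\hat\sigma^2_{2,h'}(x)=\sum_t w_{t,h'}(x)\{X_{t+1}-\hat m_g(X_t)\}^2, \tag{4}$$

with $g=h$ or $g=h'$. The *autoregression bootstrap* (Franke and Wendel 1992; Kreutzberger 1993) uses pilot estimates $\tilde m$, $\tilde\sigma$ and $\tilde P_\varepsilon$ to generate

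$$X_t^*=\tilde m(X^*_{t-1})+\tilde\sigma(X^*_{t-1})\varepsilon^*_t. \tag{5}$$

Given the data, the $\varepsilon_t^*$ are i.i.d. with law $\tilde P_\varepsilon$ and independent of $X_0^*$. A star on an estimate means that it is computed from this series.

Consistency of this bootstrap for (2)–(4) is Theorem 1 of Franke, Kreiss and Mammen (2002), henceforth FKM. Their proof has two long parts. The first couples (5) to a copy of (1) through the Mallows distance, in order to transfer ergodic behaviour to the bootstrap series. The second shows that the error of $\hat m_g$ is negligible in (4). It splits a double sum into several pieces and uses truncation and exponential inequalities.

Franke, Kreiss, Mammen and Neumann (2002) take another route. They use coupling to prove geometric ergodicity and absolute regularity of the bootstrap series for suitable pilot estimates. For the bootstrap of volatility estimates, see also Franke *et al.* (2004). Krebs and Franke (2018) carry the Mallows coupling over to functional time series. For the original series, Fan and Yao (1998) analyse residual-based variance estimates under mixing conditions.

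We replace each of the two long parts by a short argument. First, only a law of large numbers without a rate is needed for (5). It follows from a bound on first moments and the convergence of the one-step transitions (Lemma 3.1). Second, the error of $\hat m_g$ near the point of interest need only be shown to have size $o_P(h)$ and total variation $O_P(1)$. One inequality, proved from second moments, gives this crude size bound and also shows that it suffices (Lemmas 3.4 and 3.5). The original and bootstrap series are covered by the same limit theorem.

The tools are classical. Reducing a bootstrap statement to one about non-random sequences of models is a standard device; see Beran (1984). The martingale argument in Lemma 3.1 goes back to Breiman (1960), and Kamatani (2010, Lemma 2) has a related law of large numbers for arrays of stationary chains. The splitting of a kernel sum into a martingale and an average of conditional densities is used by FKM and by Wu and Mielniczuk (2002). Lemma 3.4 is a bracketing argument of Glivenko–Cantelli type (cf. Pollard 1984, Chapter II), and FKM also discretize the bandwidth window. Our contribution is to combine these tools so that crude bounds are enough.

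Section 2.1 states the consistency theorem and compares its assumptions with those of FKM. Section 2.2 states the underlying limit theorem. All proofs are in Section 3.

## 2. Main results: consistency of the bootstrap

Throughout, $x_0\in\mathbb R$ is fixed, $\mathrm E^*$ is expectation given the data, $d_{\mathrm K}$ is the Kolmogorov distance, and $\Rightarrow$ denotes convergence in law.

### 2.1. Autoregression bootstrap

We make the following assumptions on the model and the smoother.

**(A1)** $(X_t)$ is a stationary solution of (1), with $\varepsilon_t$ independent of the past. The functions $m$ and $\sigma$ have Lipschitz constants $L_m$ and $L_\sigma$ with $\rho:=L_m+L_\sigma\mathrm E|\varepsilon_1|<1$, and $\sigma\ge\sigma_0>0$.

**(A2)** The law $P_\varepsilon$ of $\varepsilon_1$ has a positive, continuously differentiable density $p_\varepsilon$, with $p_\varepsilon$ and $p_\varepsilon'$ bounded. For some $\delta>0$, $\mathrm E|\varepsilon_1|^{2+\delta}<\infty$.

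**(A3)** $m$ is twice continuously differentiable. $K$ is symmetric, has bounded variation, vanishes outside $[-1,1]$ and integrates to 1. Moreover, $Th^5\to B^2$ with $0<B<\infty$.

The next three assumptions concern the pilot estimates.

**(A4)** $\tilde P_\varepsilon$ has mean 0 and variance 1, and $d_{\mathrm K}(\tilde P_\varepsilon,P_\varepsilon)=o_P(1)$. For some $\delta>0$, $\mathrm E^*|X_0^*|+\mathrm E^*|\varepsilon_1^*|^{2+\delta}=O_P(1)$.

**(A5)** $\tilde P_\varepsilon$ has a density $\tilde p_\varepsilon$, and there is a sequence $\gamma_T\to\infty$ such that

$$\sup_{|x|>\gamma_T}\big(|\tilde m|+|\tilde\sigma|+1/|\tilde\sigma|\big)(x)=O_P(1),$$

$$\sup_{|x|\le\gamma_T}\big(|\tilde m-m|+|\tilde m'-m'|+|\tilde\sigma-\sigma|\big)(x)=o_P(1),$$

$$\sup_{|z|\le2\gamma_T/\sigma_0}\big(|\tilde p_\varepsilon-p_\varepsilon|+|\tilde p_\varepsilon'-p_\varepsilon'|\big)(z)=o_P(1).$$

**(A6)** $\sup_{|x-x_0|\le h}|\tilde m''(x)-m''(x)|=o_P(1)$.

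For the variance estimates we need one more assumption.

**(A7)** $\sigma$ is twice continuously differentiable, and $T(h')^5$ has a positive finite limit. For some $\delta>0$, $\mathrm E|\varepsilon_1|^{4+\delta}<\infty$ and $\mathrm E^*|\varepsilon^*_1|^{4+\delta}=O_P(1)$. Furthermore,

$$\sup_{|x|\le\gamma_T}|\tilde\sigma'(x)-\sigma'(x)|+\sup_{|x-x_0|\le h'}|\tilde\sigma''(x)-\sigma''(x)|=o_P(1).$$

Let $\mathcal L$ and $\mathcal L_j^\sigma$ be the laws of $\sqrt{Th}\{\hat m_h(x_0)-m(x_0)\}$ and $\sqrt{Th'}\{\hat\sigma^2_{j,h'}(x_0)-\sigma^2(x_0)\}$. Let $\mathcal L_{\mathrm B}$ and $\mathcal L^\sigma_{j,\mathrm B}$ be the conditional laws, given the data, of $\sqrt{Th}\{\hat m^*_h(x_0)-\tilde m(x_0)\}$ and $\sqrt{Th'}\{\hat\sigma^{*2}_{j,h'}(x_0)-\tilde\sigma^2(x_0)\}$.

**Theorem 1.** *Assume* (A1)–(A5).

(i) *Under* (A6), $d_{\mathrm K}(\mathcal L_{\mathrm B},\mathcal L)\to0$ *in probability.*

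(ii) *Under* (A7), $d_{\mathrm K}(\mathcal L^\sigma_{j,\mathrm B},\mathcal L^\sigma_j)\to0$ *in probability, for* $j=1,2$.

This contains Theorem 1 of FKM. Their conditions (AB1)–(AB10) imply (A1)–(A6). They define the laws of the variance estimates with $h'=h$, and for this choice their (AB11)–(AB12) imply (A7). As in FKM, the kernel may take negative values and may jump at $\pm1$.

Several of their conditions are not needed here. We assume nothing about $p_\varepsilon''$ or $xp'_\varepsilon(x)$, and we need no rate $o_P(\gamma_T^{-1})$ for $\tilde\sigma$. Bootstrap moments of order above 2 and 4 replace those of order above $5/2$ and 5.

### 2.2. A limit theorem for arrays of autoregressions

Under (A1)–(A2), the chain (1) has transition density

$$q(x,y)=\frac1{\sigma(x)}\,p_\varepsilon\Big(\frac{y-m(x)}{\sigma(x)}\Big).$$

We write $q'=\partial q/\partial y$. Both $q$ and $q'$ are bounded and continuous. Hence the law $\pi$ of $X_0$ has a differentiable density $p$, with

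$$p(y)=\int q(x,y)\,\pi(\mathrm dx)>0,\qquad p'(y)=\int q'(x,y)\,\pi(\mathrm dx). \tag{6}$$

For each $T$ in an infinite set of integers, consider a series

$$Y_t=m_T(Y_{t-1})+\sigma_T(Y_{t-1})e_t,\qquad t=1,\dots,T.$$

Here $m_T$ and $\sigma_T$ are non-random. The $e_t$ are i.i.d. with mean 0 and variance 1, and independent of $Y_0$. The dependence of $Y_t$ and $e_t$ on $T$ is suppressed. Put $I=[x_0-1,x_0+1]$. The following conditions are required only for large $T$.

**(C1)** $m_T\to m$ and $\sigma_T\to\sigma$ locally uniformly, $e_1\Rightarrow\varepsilon_1$, and $\mathrm E|e_1|^{2+\delta}$ is bounded for some $\delta>0$.

**(C2)** There are constants $0\le\lambda<1$ and $M$ such that $\mathrm E|Y_0|\le M$ and $|m_T(x)|+|\sigma_T(x)|\,\mathrm E|e_1|\le\lambda|x|+M$ for all $x$.

**(C3)** $(Y_t)$ has a transition density $q_T(x,y)$ that is differentiable in $y\in I$. On $\mathbb R\times I$, the functions $q_T$ and $q_T'$ are bounded uniformly in $T$ and converge locally uniformly to $q$ and $q'$.

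**(C4)** $m_T'\to m'$ uniformly on $I$.

**(C5)** $\sup_{|x-x_0|\le h}|m_T''(x)-m''(x)|\to0$.

**(C6)** $\mathrm E|e_1|^{4+\delta}$ is bounded for some $\delta>0$. The function $\sigma$ is twice continuously differentiable, $\sigma_T'\to\sigma'$ uniformly on $I$, and $\sup_{|x-x_0|\le h}|\sigma_T''(x)-\sigma''(x)|\to0$.

Put $\mu=\int u^2K(u)\,\mathrm du$, $\kappa=\int K^2(u)\,\mathrm du$, $\theta_1=m'(x_0)$, $\theta_2=0$ and

$$\beta(a)=a'(x_0)\frac{p'(x_0)}{p(x_0)}+\frac12a''(x_0).$$

**Theorem 2.** *Assume* (A1)–(A3) *and* (C1)–(C4), *and compute* (2)–(4) *from* $(Y_t)$, *with* $h'=h$.

(i) *Under* (C5),

$$\sqrt{Th}\{\hat m_h(x_0)-m_T(x_0)\}\Rightarrow N\Big(B\mu\beta(m),\ \frac{\kappa\sigma^2(x_0)}{p(x_0)}\Big).$$

(ii) *Under* (C6), *for* $j=1,2$ *and any bandwidth* $g$ *in* (4) *such that* $g/h$ *has a positive finite limit,*

$$\sqrt{Th}\{\hat\sigma^2_{j,h}(x_0)-\sigma_T^2(x_0)\}\Rightarrow N\Big(B\mu\{\beta(\sigma^2)+\theta_j^2\},\ \frac{\kappa\sigma^4(x_0)(\mathrm E\varepsilon_1^4-1)}{p(x_0)}\Big).$$

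Both limits are non-degenerate, because $\varepsilon_1$ has a density.

## 3. Proofs

We always take $T$ large, and $C$ denotes constants that do not depend on $T$. We use the martingale central limit theorem in the following form (Brown 1971; Pollard 1984, Theorem VIII.1). For each $T$, let $(\zeta_t)$ be a finite martingale difference sequence. Suppose that the sum of its conditional variances tends in probability to a constant $\tau^2>0$, and that $\sum_t\mathrm E|\zeta_t|^{2+\delta}\to0$ for some $\delta>0$. Then $\sum_t\zeta_t\Rightarrow N(0,\tau^2)$.

We also need two facts about (1). Let $X_k^x$ be the solution started at $x$ and driven by the same innovations as $X_k$. By (A1), $\mathrm E(|X_k^x-X_k|\mid X_0)\le\rho^k|x-X_0|$. Since $X_k$ has law $\pi$, it follows that

$$X_k^{x_k}\Rightarrow\pi\quad\text{for every bounded sequence }(x_k). \tag{7}$$

Moreover, $\mathrm E|X_k^0|\le\rho\,\mathrm E|X^0_{k-1}|+|m(0)|+\sigma(0)$, so these moments are bounded. By (7) and Fatou's lemma, $\mathrm E|X_0|<\infty$.

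### 3.1. Proof of Theorem 1

We deduce Theorem 1 from Theorem 2. For part (ii), the bandwidth $h'$ takes the role of $h$ in Theorem 2 and in (C6).

The original series satisfies the conditions of Theorem 2 with $m_T=m$, $\sigma_T=\sigma$ and $e_t=\varepsilon_t$. Weak convergence to a continuous law implies convergence in $d_{\mathrm K}$. It therefore suffices to show that $d_T\to0$ in probability, where $d_T$ is the Kolmogorov distance between the bootstrap law in question and the corresponding normal limit in Theorem 2.

Let $\Lambda_T$ be the sum of the finitely many quantities assumed to be $O_P(1)$, and $\eta_T$ the sum of those assumed to be $o_P(1)$. Choose constants $\delta_T\to0$ with $P(\eta_T>\delta_T)\to0$. Fix $H>0$ and put

$$\Omega_T=\{\Lambda_T\le H,\ \eta_T\le\delta_T\}.$$

Pick an arbitrary data set from each non-empty $\Omega_T$. Given these data sets, (5) is an array of the type in Section 2.2, with $m_T=\tilde m$, $\sigma_T=\tilde\sigma$ and $e_t=\varepsilon_t^*$. Conditions (C1) and (C4) hold at once, and so does (C5) in case (i) or (C6) in case (ii).

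For (C2), consider $|x|\le\gamma_T$ and $|x|>\gamma_T$ separately. In both cases,

$$|m_T(x)|\le L_m|x|+C,\qquad|\sigma_T(x)|\le L_\sigma|x|+C.$$

By uniform integrability, $\mathrm E|e_1|\to\mathrm E|\varepsilon_1|$. Thus (C2) holds with any $\lambda\in(\rho,1)$.

For (C3), write $q_T(x,y)=\tilde p_\varepsilon(z)/|\sigma_T(x)|$ with $z=\{y-m_T(x)\}/\sigma_T(x)$, and let $y\in I$.

- If $|x|\le\gamma_T$, then $\sigma_T(x)\ge\sigma_0/2$ and $|y-m_T(x)|\le L_m\gamma_T+C\le\gamma_T$.
- If $|x|>\gamma_T$, then $|\sigma_T(x)|\ge1/H$ and $|z|\le C$.

So $1/|\sigma_T|$ is bounded, and $|z|\le2\gamma_T/\sigma_0$ for all $x$. On this range, $\tilde p_\varepsilon$ and $\tilde p'_\varepsilon$ are within $\delta_T$ of the bounded continuous functions $p_\varepsilon$ and $p'_\varepsilon$. This gives (C3).

By Theorem 2, $d_T\to0$ along every such choice of data sets. Hence $\sup_{\Omega_T}d_T\to0$, and for every $\epsilon>0$,

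$$\limsup_T P(d_T>\epsilon)\le\limsup_TP(\Lambda_T>H).$$

The right-hand side tends to 0 as $H\to\infty$. □

### 3.2. Proof of Theorem 2

Put $n=(T-1)h$, so that $\sqrt n\,h^2\to B$. We rescale around $x_0$ by setting

$$U_t=(Y_t-x_0)/h,\qquad\bar m(u)=m_T(x_0+hu),\qquad\bar\sigma(u)=\sigma_T(x_0+hu).$$

Let $J=[-c,c]$, with $c=2$ in case (i) and $c=2+\lim g/h$ in case (ii). For a function $F$ on $J$, let $\|F\|$ be its supremum norm and $V(F)$ its total variation. We set $F=0$ outside $J$.

By a *mark* we mean a sequence $\xi_t=\psi(e_t)$, where $\psi$ is a fixed Borel function and $\mathrm E\xi_1^2$ is bounded in $T$. Define

$$S^\xi(F)=\frac1n\sum_tF(U_t)\xi_{t+1},$$

and write $S$ when $\xi_t=1$. The weights at $x_0$ are $w_t=K(U_t)/\{nS(K)\}$. Provided that $S(K)\ne0$, we have

$$\hat m_h(x_0)=\sum_tw_t\{m_T(Y_t)+\sigma_T(Y_t)e_{t+1}\}, \tag{8}$$

$$\hat\sigma^2_{j,h}(x_0)=\sum_tw_t\{\sigma_T^2(Y_t)+\sigma_T^2(Y_t)(e_{t+1}^2-1)\}+\frac{S(KD_j^2)-2S^e(K\bar\sigma D_j)}{S(K)}, \tag{9}$$

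where, for $|u|\le1$,

$$D_1(u)=\hat m_h(x_0)-\bar m(u),\qquad D_2(u)=\hat m_g(x_0+hu)-\bar m(u).$$

Lemma 3.3 treats the weighted sums in (8) and (9). Lemmas 3.4 and 3.5 are needed only for the last term in (9). We begin with a law of large numbers for the averages $A_T\varphi=(T-1)^{-1}\sum_t\varphi(Y_{t-1})$.

**Lemma 3.1.** *Let $\varphi_T$ be uniformly bounded Borel functions that converge locally uniformly to a continuous function $\varphi$. Then $A_T\varphi_T\to\pi(\varphi):=\int\varphi\,\mathrm d\pi$ in probability.*

**Proof.** By (C2) and induction, $\mathrm E|Y_t|\le M/(1-\lambda)$. So for every bounded Borel function $\psi$ and every $r>0$,

$$\mathrm E A_T|\psi|\le\sup_{|x|\le r}|\psi(x)|+\frac Cr\sup_x|\psi(x)|. \tag{10}$$

Thus uniformly bounded functions that tend to 0 locally uniformly have negligible averages. In particular, we may take $\varphi_T=\varphi$.

Let $Q$ and $Q_T$ be the transition operators of $(X_t)$ and $(Y_t)$. The function $Q\varphi$ is bounded and continuous. If $x_T\to x$, then $m_T(x_T)+\sigma_T(x_T)e_1\Rightarrow m(x)+\sigma(x)\varepsilon_1$ by (C1). Hence $Q_T\varphi\to Q\varphi$ locally uniformly.

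Up to a term $O(1/T)$, $A_T(\varphi-Q_T\varphi)$ is the average of the bounded martingale differences $\varphi(Y_t)-Q_T\varphi(Y_{t-1})$. It therefore tends to 0 in probability, and by (10) so does $A_T(\varphi-Q\varphi)$. Applying this to $\varphi,Q\varphi,\dots,Q^{k-1}\varphi$ and adding gives

$$A_T\varphi-A_TQ^k\varphi=o_P(1)\quad\text{for each fixed }k.$$

By (7), $Q^k\varphi\to\pi(\varphi)$ locally uniformly as $k\to\infty$. By (10), $\mathrm EA_T|Q^k\varphi-\pi(\varphi)|\to0$ as $k\to\infty$, uniformly in $T$. The lemma follows. □

Next we centre the sums $S^\xi(F)$. For $u\in J$, put

$$f(u)=\frac1{T-1}\sum_tq_T(Y_{t-1},x_0+hu),\qquad R^\xi(F)=S^\xi(F)-\mathrm E\xi_1\int_JF(u)f(u)\,\mathrm du.$$

By (C3), $0\le f\le C$.

**Lemma 3.2.** *For every mark $\xi$ and every non-random bounded Borel function $F$ on $J$,*

$$\mathrm E\,R^\xi(F)^2\le\frac Cn\int_JF^2. \tag{11}$$

*Furthermore,*

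$$f(0)=p(x_0)+o_P(1),\qquad\sup_{u\in J}|f(u)-f(0)-hu\,p'(x_0)|=o_P(h). \tag{12}$$

**Proof.** Let $\mathcal F_t$ be generated by $Y_0,e_1,\dots,e_t$. We have $\mathrm E[F(U_t)\mid\mathcal F_{t-1}]=h\int F(u)q_T(Y_{t-1},x_0+hu)\,\mathrm du$, and therefore

$$nR^\xi(F)=\sum_tF(U_t)(\xi_{t+1}-\mathrm E\xi_1)+\mathrm E\xi_1\sum_t\{F(U_t)-\mathrm E[F(U_t)\mid\mathcal F_{t-1}]\}.$$

Each sum consists of martingale differences, and $\mathrm EF(U_t)^2\le Ch\int F^2$. This proves (11).

By Lemma 3.1, (C3) and (6), we have $f(0)\to p(x_0)$ and $A_Tq'(\cdot,x_0)\to p'(x_0)$ in probability. The functions

$$\psi_T(x)=\sup_{0<|u|\le c}\Big|\frac{q_T(x,x_0+hu)-q_T(x,x_0)}{hu}-q'(x,x_0)\Big|$$

are uniformly bounded and tend to 0 locally uniformly, by the mean value theorem, (C3) and the continuity of $q'$. Thus

$$\sup_{u\in J}|f(u)-f(0)-hu\,A_Tq'(\cdot,x_0)|\le ch\,A_T\psi_T=o_P(h),$$

and (12) follows. □

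In particular, for non-random, uniformly bounded $F=F_T$,

$$S(F)=p(x_0)\int_JF+o_P(1). \tag{13}$$

Hence $S(K)\to p(x_0)>0$ in probability, and (8) and (9) hold with probability tending to 1.

**Lemma 3.3.** *Let $a_T$ and $b_T$ be non-random functions such that*

$$a_T'(x_0)\to a'(x_0),\qquad\sup_{|x-x_0|\le h}\{|a_T''(x)-a''(x_0)|+|b_T(x)-b|\}\to0,$$

*for a twice differentiable function $a$ and a constant $b\neq0$. Let $\xi$ be a mark with $\mathrm E\xi_1=0$, $\mathrm E\xi_1^2\to\nu>0$ and $\mathrm E|\xi_1|^{2+\delta}$ bounded for some $\delta>0$. Then*

$$\sqrt n\Big[\sum_tw_t\{a_T(Y_t)+b_T(Y_t)\xi_{t+1}\}-a_T(x_0)\Big]\Rightarrow N\Big(B\mu\beta(a),\ \frac{\kappa b^2\nu}{p(x_0)}\Big).$$

**Proof.** The left-hand side equals $\sqrt n\{S(F)+S^\xi(G)\}/S(K)$, where $G(u)=K(u)b_T(x_0+hu)$ and

$$F(u)=K(u)\{a_T(x_0+hu)-a_T(x_0)\}=K(u)\{hu\,a_T'(x_0)+\tfrac12h^2u^2a''(x_0)+o(h^2)\},$$

uniformly in $u$. Since $\|F\|=O(h)$, (11) gives $S(F)=\int Ff+O_P(h^3)$. By (12) and $\int uK(u)\,\mathrm du=0$,

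$$\int Ff=h^2\mu\{a'(x_0)p'(x_0)+\tfrac12a''(x_0)p(x_0)\}+o_P(h^2).$$

Thus $\sqrt n\,S(F)/S(K)\to B\mu\beta(a)$ in probability.

The term $\sqrt n\,S^\xi(G)$ is the sum of the martingale differences $\zeta_t=n^{-1/2}G(U_t)\xi_{t+1}$. By (13), their conditional variances add up to

$$\mathrm E\xi_1^2\,S(G^2)=\nu b^2\kappa\,p(x_0)+o_P(1).$$

Since $P(|U_t|\le1)\le Ch$, we also have $\sum_t\mathrm E|\zeta_t|^{2+\delta}\le Cn^{-\delta/2}\to0$. The martingale central limit theorem completes the proof. □

Part (i) of Theorem 2 now follows from (8) and Lemma 3.3, with $a_T=m_T$, $b_T=\sigma_T$ and $\xi_t=e_t$.

For part (ii) we have to evaluate $R^\xi$ at functions that depend on the whole series. The next bound holds for all $F$ simultaneously, so this dependence does no harm.

**Lemma 3.4.** *Let $\xi$ be a mark. For each integer $k\ge1$ there is a random variable $Z_k\ge0$ such that*

$$\mathrm EZ_k\le C\sqrt{k/n},\qquad|R^\xi(F)|\le\frac{C\,V(F)}k+Z_k\|F\| \tag{14}$$

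*for all $F$ of bounded variation on $J$, with $C$ independent of $k$ and $F$. Consequently:*

(a) *$R^\xi(F)=o_P(h)$, uniformly over all $F$ with $\|F\|+V(F)$ below a fixed constant;*

(b) *$R^\xi(F)=o_P(h^2)$ for every random $F=F_T$ with $\|F\|=o_P(h)$ and $V(F)=O_P(1)$.*

**Proof.** Partition $J$ into $k$ intervals of equal length, and let $\chi_1,\dots,\chi_k$ be their indicators. Choose a point $u_i$ in the $i$th interval, and let $\omega_i$ be the oscillation of $F$ on that interval. Then

$$F=\sum_iF(u_i)\chi_i+G,\qquad|G|\le\sum_i\omega_i\chi_i,\qquad\omega_i\le2\|F\|,\qquad\sum_i\omega_i\le V(F).$$

Since $0\le f\le C$,

$$|R^\xi(G)|\le\sum_i\omega_i\Big\{S^{|\xi|}(\chi_i)+\mathrm E|\xi_1|\int\chi_if\Big\}\le\sum_i\omega_i\Big\{|R^{|\xi|}(\chi_i)|+\frac Ck\Big\}.$$

So the second inequality in (14) holds with

$$Z_k=\sum_i\{|R^\xi(\chi_i)|+2|R^{|\xi|}(\chi_i)|\}.$$

By (11), each of these $k$ summands has expectation at most $C(kn)^{-1/2}$. This proves (14).

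For (a), take $k=\lceil n^{1/3}\rceil$. The bound in (14) is then $O_P(n^{-1/3})=O_P(h^{4/3})$.

For (b), fix $\ell\ge1$ and take $k=\lceil\ell h^{-2}\rceil$. Then $Z_k=O_P(h)$, so that

$$h^{-2}|R^\xi(F)|\le C\,V(F)/\ell+o_P(1).$$

Since $\ell$ is arbitrary and $V(F)=O_P(1)$, (b) follows. □

**Lemma 3.5.** *Under the assumptions of Theorem* 2(ii), *for $j=1,2$,*

$$D_j(u)=-\theta_jhu+\Delta_j(u),$$

*where $\Delta_j$ has supremum norm $o_P(h)$ and total variation $O_P(1)$ on $[-1,1]$.*

**Proof.** We start with $j=2$, where $\Delta_2=D_2$. For $|u|\le1$, put

$$K_u(v)=\frac hg\,K\Big(\frac hg(u-v)\Big).$$

This function of $v$ is supported in $J$, has integral 1 and is symmetric about $u$. Wherever $S(K_u)\neq0$,

$$D_2(u)=\frac{S\big(K_u\{\bar m-\bar m(u)\}\big)+S^e(K_u\bar\sigma)}{S(K_u)}. \tag{15}$$

By (C4) and (C6), $\bar m$ and $\bar\sigma$ have derivatives of order $O(h)$ on $J$. The three arguments of $S$ and $S^e$ in (15) therefore have supremum norm and variation bounded uniformly in $u$ and $T$. Moreover,

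$$\bar m(v)-\bar m(u)=h\,m'(x_0)(v-u)+o(h)$$

uniformly on $J$. By Lemma 3.4(a), (12) and $\mathrm Ee_1=0$, we obtain, uniformly in $|u|\le1$,

$$S(K_u)=p(x_0)+o_P(1),\qquad S^e(K_u\bar\sigma)=o_P(h),$$

$$S\big(K_u\{\bar m-\bar m(u)\}\big)=h\,m'(x_0)p(x_0)\int K_u(v)(v-u)\,\mathrm dv+o_P(h).$$

The last integral vanishes by symmetry. Hence $\sup_{|u|\le1}|D_2(u)|=o_P(h)$.

To bound the variation, write $\hat m_g(x_0+hu)$ as the ratio of $n^{-1}\sum_tK_u(U_t)Y_{t+1}$ to $S(K_u)$. Only terms with $U_t\in J$ contribute, and for these $|Y_{t+1}|\le C(1+|e_{t+1}|)$. As functions of $u\in[-1,1]$, numerator and denominator thus have supremum norm and variation at most

$$\frac Cn\sum_t\mathbf 1\{U_t\in J\}(1+|e_{t+1}|),$$

which has bounded expectation. With probability tending to 1, the denominator exceeds $p(x_0)/2$ throughout $[-1,1]$. So the ratio has variation $O_P(1)$, and so does $D_2$.

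For $j=1$, write

$$D_1(u)=\{\hat m_h(x_0)-\bar m(0)\}-\{\bar m(u)-\bar m(0)\}.$$

The first term does not depend on $u$. It is $o_P(h)$ by the case $j=2$ with $g=h$ and $u=0$. The second term is $\theta_1hu+o(h)$ uniformly in $u$, and has variation $O(h)$. □

We can now prove part (ii). By Lemma 3.5 and (13),

$$S(KD_j^2)=\theta_j^2h^2S(u^2K)+o_P(h^2)\,S(|K|)=\theta_j^2h^2\mu\,p(x_0)+o_P(h^2).$$

Since $\mathrm Ee_1=0$, we have $S^e=R^e$. The function $K\bar\sigma\Delta_j$, extended by 0 to $J$, has supremum norm $o_P(h)$ and variation $O_P(1)$. By (11) and Lemma 3.4(b),

$$S^e(K\bar\sigma D_j)=-\theta_jh\,R^e(uK\bar\sigma)+R^e(K\bar\sigma\Delta_j)=O_P(h^3)+o_P(h^2).$$

The last term in (9), multiplied by $\sqrt n$, therefore tends to $B\mu\theta_j^2$ in probability.

To the weighted sum in (9) we apply Lemma 3.3 with $a_T=b_T=\sigma_T^2$ and $\xi_t=e_t^2-1$. Its hypotheses follow from (C1) and (C6), with $\nu=\mathrm E\varepsilon_1^4-1$ by uniform integrability. Since $Th/n\to1$, this proves Theorem 2. □
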